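\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,upgreek}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\Phat}{\widehat{P}}
\newcommand{\pihat}{\widehat{\pi}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\KL}{D_{\mathrm{KL}}}

\title{Convergence Speed of Exact MCMC\\ Inferred from Its Numerical Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Perturbation bounds for Markov chain Monte Carlo in $L^2$ assume that the exact chain converges quickly, although only its numerical approximation can be run. We ask whether the assumption can be placed on the numerical chain instead. Let a $\pi$-reversible kernel $P$ and an arbitrary kernel $\Phat$ be within $\epsilon$ of each other as operators on $L^2(\pi)$. Suppose that $\Phat$ converges like $M\rho^n$ in a weighted total variation norm, in a Wasserstein distance, or in its own $L^2$ space. We show that the spectral gap of $P$ is at least
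\[
1-\rho-\epsilon\Big(10+\frac{2}{\uppi}\log\log(e+M\eta/\epsilon)\Big),\qquad \uppi=3.14\ldots,
\]
where $\eta$ is the size of $P-\Phat$ in that second norm and need not be small. We also bound the bias using the convergence speed of $\Phat$ alone, and we compare the entire spectra when both kernels are reversible. The iterated logarithm is necessary and its coefficient $2/\uppi$ is optimal, already for two Metropolis--Hastings samplers with the same proposal.
\end{abstract}

\section{Introduction}
A Markov chain Monte Carlo (MCMC) method samples a distribution $\pi$ by iterating a transition kernel $P$, which is most often reversible with respect to $\pi$. When a step of $P$ involves a differential equation or an expensive likelihood, the computer iterates another kernel $\Phat$, with another invariant measure $\pihat$. Cui, Dong, Jasra and Tong \cite{CDJT} study such numerical samplers in two frameworks, ergodicity and spectral gap. In the second framework they, like Negrea and Rosenthal \cite{NR}, start from two conditions:
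\begin{enumerate}
\item The operator norm $\|P-\Phat\|_\pi$ on $L^2(\pi)$ is at most $\epsilon$.
\item The spectral gap $\gamma(P)$ of the exact kernel is large compared with $\epsilon$.
\end{enumerate}
They conclude that $\Phat$ converges almost as fast as $P$, and that $\pihat$ is within $O(\epsilon)$ of $\pi$.

Condition 1 concerns a single step and is a matter of numerical analysis. Condition 2 concerns the long-time behavior of a chain that is never simulated. Every autocorrelation plot, including those in \cite[Section 6]{CDJT}, describes $\Phat$. The kernel $\Phat$ can also be the easier one to analyze, as when $P$ is its Metropolis correction. This raises two questions. If $\Phat$ converges quickly and Condition 1 holds, must $P$ converge quickly? Must $\pihat$ be close to $\pi$?

One cannot answer by exchanging the two kernels. The norm in Condition 1 is tied to $\pi$, and $\pihat$ is often unknown. In fact both answers are negative. For every $\epsilon>0$ we construct reversible kernels with
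\[
\|P-\Phat\|_\pi\le\epsilon,\qquad \gamma(\Phat)\ge \tfrac13,\qquad \gamma(P)\le\epsilon,
\]
whose invariant measures are nearly singular.

Our main results show that such a failure requires some other quantity, such as the density ratio, to be \emph{doubly exponential} in $1/\epsilon$. Write $\uppi$ for the number $3.14\ldots$, and set
\begin{equation}\label{eq:Lambda}
\Lambda(s)=10+\frac{2}{\uppi}\log\log(e+s).
\end{equation}
This function grows very slowly: $\Lambda(10^{100})<14$. If $\pihat/\pi$ takes values in $[1/a,a]$, we prove that
\[
\gamma(P)\ge\gamma(\Phat)-\epsilon\Lambda(a).
\]
An analogous bound holds, with no condition on the density ratio, when $\Phat$ is only known to be geometrically ergodic with some large prefactor. For the bias, we prove that it is $O(\epsilon/\gamma(\Phat))$ in total variation whenever
\[
\epsilon\log\big(1+\KL(\pi\|\pihat)\big)\le c\,\gamma(\Phat)
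\]
for a fixed $c<\uppi/2$. This is false for every $c>\uppi/2$, and the coefficient $2/\uppi$ in \eqref{eq:Lambda} cannot be lowered.

\subsection{Related literature}
Perturbation theory for MCMC is surveyed in \cite{RSQ}. For uniform errors in total variation or Wasserstein distance the two kernels are interchangeable, as noted in \cite[Section 19.2.2]{RSQ}. The error must then be small in the same distance in which the chain converges; see also \cite{RS}. If one chain converges like $M\rho^n$ in total variation, the bound of \cite{Mit} multiplies the error by about $(1+\log M)/(1-\rho)$. The weak perturbation theory of \cite{KLiv,FHL} uses two norms, as we do, but it assumes a Doeblin--Fortet or drift inequality for all the kernels involved. We assume no such inequality for $P$.

The closest works are \cite{NR} and \cite{CDJT}. For reversible $\Phat$, the former proves $\gamma(\Phat)\ge\gamma(P)-\epsilon$. It exchanges the two chains under the additional assumption that $P-\Phat$ is also small on $L^2(\pihat)$. The comparison of gaps in \cite[Section 3.2]{CDJT} assumes $a=1+\epsilon$. For general $a$, changing norms and applying \cite{NR} gives a loss of $a\epsilon$. We reduce this to order $\epsilon\log\log a$ and show that no further reduction is possible.

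For a single reversible kernel, geometric ergodicity implies a spectral gap \cite{RR,RT}, and so does Wasserstein contraction \cite[Proposition 2.8]{HSV}. This is the case $\Phat=P$ of Theorem \ref{th:main}. The implication fails without reversibility \cite{KM}, so reversibility of $P$ cannot be dropped from that theorem.

Several of our tools come from operator theory. Kahan \cite{K75} proved that a perturbation of norm $\epsilon$ moves the eigenvalues of a Hermitian $N\times N$ matrix by $O(\epsilon\log N)$, and that the logarithm is needed; see also \cite{K73,Pok}. Our bounds do not involve the number of states, which is usually infinite in MCMC. Our example places a triangular Toeplitz matrix of Kahan's type inside a Metropolis--Hastings kernel. Lemma \ref{lem:strip} is an explicit estimate in the tradition of Levinson and Domar \cite{Lev,Dom}, and the use of subharmonic estimates for resolvents is classical \cite{GK}. The proof of Theorem \ref{th:spectrum} uses the Fourier method of \cite{BDM}, with a multiplier that also appears in \cite{Dav}.

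\subsection{Notations}
The state space $\Omega$ is Polish. Test functions are real, bounded and Borel unless stated otherwise. For a probability measure $\mu$, we write $\mu f=\int f\,d\mu$, we denote the inner product and norm of $L^2(\mu)$ by $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$, and we put $\sd_\mu f=\|f-\mu f\|_\mu$. For an operator $T$, the number $\|T\|_\mu$ is the least $C$ such that $\|Tf\|_\mu\le C\|f\|_\mu$ for all $f$. The spectral gaps are
\[
\gamma(P)=1-\sup_{\sd_\pi f=1}\sd_\pi(Pf),\qquad
\gamma(\Phat)=1-\sup_{\sd_{\pihat} f=1}\sd_{\pihat}(\Phat f).
\]
The gap used in \cite{CDJT} is $\kappa=1-(1-\gamma)^2$. For a Borel function $V:\Omega\to[1,\infty)$, let $\|\mu-\nu\|_V=\sup_{|f|\le V}|\mu f-\nu f|$. The case $V=1$ is the total variation distance $\|\cdot\|_{TV}$, whose maximum is $2$. We use $W_d$ for the Wasserstein distance of order one under a metric $d$, and $D_{\chi^2}$ and $\KL$ for the $\chi^2$ and Kullback--Leibler divergences.

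The following is in force throughout Sections \ref{sec:ergo} and \ref{sec:gap}.

\begin{assumption}\label{as}
The kernel $P$ is reversible with respect to $\pi$, the kernel $\Phat$ has an invariant probability measure $\pihat$, and $\|P-\Phat\|_\pi\le\epsilon$ for some $\epsilon>0$.
\end{assumption}

In particular, $\Phat$ extends to a bounded operator on $L^2(\pi)$. We do not assume that $P$ is irreducible or that $\Phat$ is reversible.

\subsection{Organization}
Section \ref{sec:ergo} treats numerical chains that are geometrically ergodic, and Section \ref{sec:gap} treats those with a spectral gap. Section \ref{sec:adjust} applies the results to the Metropolis correction. Section \ref{sec:sharp} shows that they are sharp. All proofs are in the appendices.

\section{The Ergodicity Framework}\label{sec:ergo}
The distance in which $\Phat$ converges plays almost no role in our argument, so we begin with a general statement. Let $|\cdot|_*$ be a seminorm on the bounded Borel functions, with the value $+\infty$ allowed. We call it \emph{admissible} if the functions with $|f|_*<\infty$ are dense in $L^2(\pi)$, and there are Borel sets $G_1\subset G_2\subset\cdots$ with $\pi(G_m)\to1$ and constants $C_m\in(0,\infty)$ such that
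\begin{equation}\label{eq:adm}
\inf_{c\in\mathbb R}\|1_{G_m}(f-c)\|_\pi\le C_m|f|_*\quad\text{for all }f.
\end{equation}
This requirement is qualitative. The constants $C_m$ do not appear in the conclusion.

\begin{theorem}\label{th:main}
Let $|\cdot|_*$ be admissible, and let $M\ge1$, $\rho\in[0,1]$ and $\eta>0$. Suppose that, whenever $|f|_*<\infty$,
\begin{equation}\label{eq:hyp}
|\Phat^nf|_*\le M\rho^n|f|_*\quad(n\ge0),\qquad |(P-\Phat)f|_*\le\eta|f|_*.
\end{equation}
Then
\begin{equation}\label{eq:main}
\gamma(P)\ge1-\rho-\epsilon\,\Lambda(M\eta/\epsilon).
\end{equation}
\end{theorem}

A direct comparison of $P^n$ with $\Phat^n$ has to continue until $M\rho^n$ is small, and so it needs $\epsilon\log M$ to be small relative to $1-\rho$. We compare resolvents instead. Since $P$ is self-adjoint, the resolvent of $\Phat$ is well controlled outside the strip $|\im z|\le\epsilon$. Inside the strip, \eqref{eq:hyp} gives only a crude bound. The logarithm of this bound is damped by the harmonic measure of the strip, which is of order $e^{-\uppi x/(2\epsilon)}$ at distance $x$ from its end. This produces both the second logarithm and its coefficient.

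The usual notions of ergodicity are special cases.

\begin{corollary}\label{cor:ergo}
Let $M\ge 1$, $\rho\in[0,1)$ and $\eta>0$. The bound \eqref{eq:main} holds in each of the following situations.
\begin{enumerate}
\item For some $V:\Omega\to[1,\infty)$ and all $x$ and $n$,
\[
\|\delta_x\Phat^n-\pihat\|_V\le M\rho^nV(x),\qquad \|\delta_xP-\delta_x\Phat\|_V\le\eta V(x).
\]
\item For some metric $d$ inducing the topology of $\Omega$, some $D\le\eta-M$, and all $x$, $y$ and $n$,
\[
W_d(\delta_x\Phat^n,\delta_y\Phat^n)\le M\rho^nd(x,y),\qquad W_d(\delta_xP,\delta_yP)\le D\,d(x,y).
\]
\end{enumerate}
\end{corollary}

The perturbation results in \cite[Section 2]{CDJT} need the error $\eta$ in the first situation to be small. Here it may be enormous, and for $V=1$ the trivial choice $\eta=2$ is always available.

Once the gap of $P$ is known, the forward theory applies. The next proposition is a version of the results of \cite{NR} and \cite[Section 3.1]{CDJT}, which we include for convenience.

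\begin{proposition}\label{pr:forward}
Suppose $\gamma(P)\ge\gamma_*>\epsilon$. For every initial distribution $\nu$ with $D_{\chi^2}(\nu\|\pi)<\infty$,
\[
|\nu\Phat^nf-\pi f|\le\Big((1-\gamma_*+\epsilon)^n\sqrt{D_{\chi^2}(\nu\|\pi)}+\frac{\epsilon}{\gamma_*-\epsilon}\Big)\sd_\pi f.
\]
If $\pi\Phat^n\to\pihat$ weakly, as it does in Corollary \ref{cor:ergo}, then $D_{\chi^2}(\pihat\|\pi)\le\epsilon^2/(\gamma_*-\epsilon)^2$.
\end{proposition}

If only the bias is wanted, the second condition in \eqref{eq:hyp} can be dropped. Convergence is then needed only from most initial states.

\begin{theorem}\label{th:bias}
Let $G$ be a Borel set, $M\ge1$ and $\rho\in[0,1)$. Suppose that
\begin{equation}\label{eq:local}
\|1_G(\Phat^nf-\pihat f)\|_\pi\le M\rho^n\quad\text{for all }n\ge0\text{ and }|f|\le1.
\end{equation}
If $\gamma_*:=1-\rho-\epsilon\Lambda(M)>0$, then
\[
\|\pi-\pihat\|_{TV}\le\frac{30\epsilon}{\gamma_*}+4\sqrt{\pi(G^c)}.
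\]
\end{theorem}

For example, if $\|\delta_x\Phat^n-\pihat\|_{TV}\le C(x)\rho^n$ with $C$ measurable, then \eqref{eq:local} holds for every $M$ with $G=\{C\le M\}$. Because $\Lambda$ grows so slowly, $M$ can be taken very large.

\section{The Spectral Gap Framework}\label{sec:gap}
We now suppose that the known quantity is the spectral gap of $\Phat$ in its own space $L^2(\pihat)$.

\subsection{Convergence and approximation for general numerical kernels}
Theorem \ref{th:main} with the seminorm $\sd_{\pihat}$ gives the following.

\begin{corollary}\label{cor:gap}
If $\pi\ll\pihat$ and $\|P-\Phat\|_{\pihat}\le\eta$ for some $\eta>0$, then
\[
\gamma(P)\ge\gamma(\Phat)-\epsilon\Lambda(\eta/\epsilon).
\]
In particular, if $a^{-1}\pi\le\pihat\le a\pi$, then $\gamma(P)\ge\gamma(\Phat)-\epsilon\Lambda(a)$.
\end{corollary}

For the bias, a crude bound on a relative entropy is enough.

\begin{theorem}\label{th:KL}
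For each $c\in(0,\uppi/2)$ there is a constant $C_c$, depending only on $c$, with the following property. If $\gamma(\Phat)>0$ and
\[
\epsilon\log\big(1+\KL(\pi\|\pihat)\big)\le c\,\gamma(\Phat),
\]
then $\|\pi-\pihat\|_{TV}\le C_c\,\epsilon/\gamma(\Phat)$.
\end{theorem}

Thus a numerical sampler with a good spectral gap is either accurate to first order in $\epsilon$, or it misses the target by a relative entropy that is exponentially large in $\gamma(\Phat)/\epsilon$. The second alternative is often easy to exclude. In a Bayesian inverse problem, $\pi\propto p_0e^{-\Phi}$ and $\pihat\propto p_0e^{-\widehat\Phi}$ for a prior $p_0$ and misfits $\Phi,\widehat\Phi\ge0$. Jensen's inequality then gives $\KL(\pi\|\pihat)\le\pi\widehat\Phi+p_0\Phi$. If this is polynomial in the dimension, the condition on $\epsilon$ is only logarithmic in the dimension.

\subsection{The whole spectrum for reversible numerical kernels}
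When $\Phat$ is reversible and the density ratio is bounded, the comparison extends from the gap to the rest of the spectrum.

\begin{theorem}\label{th:spectrum}
Suppose that $\Phat$ is reversible with respect to $\pihat$ and that $a^{-1}\pi\le\pihat\le a\pi$. Let $h=d\pihat/d\pi$. The operator $S=h^{1/2}\Phat h^{-1/2}$ on $L^2(\pi)$ is unitarily equivalent to $\Phat$ on $L^2(\pihat)$, and
\[
\|S-P\|_\pi\le\epsilon_a:=\epsilon\Big(2+\frac2\uppi\log(1+\log a)\Big).
\]
Consequently $|\gamma(P)-\gamma(\Phat)|\le\epsilon_a$, and the two spectra are within Hausdorff distance $\epsilon_a$. On a finite state space, the $k$th largest eigenvalues differ by at most $\epsilon_a$ for every $k$.
\end{theorem}

\section{Application: Metropolis Correction of an Unadjusted Sampler}\label{sec:adjust}
Let $\pi$ be a positive density and $R$ a transition density, both with respect to a $\sigma$-finite measure $dy$. The Metropolis--Hastings kernel with proposal $R$ and target $\pi$ is $P(x,dy)=\beta(x,y)\,dy+\alpha(x)\delta_x(dy)$, where
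\begin{equation}\label{eq:MH}
\pi(x)\beta(x,y)=\min\{\pi(x)R(x,y),\,\pi(y)R(y,x)\},\qquad \alpha(x)=1-\int\beta(x,y)\,dy.
\end{equation}
The unadjusted sampler $\Phat=R$ omits the rejection step. It is usually not reversible and its invariant measure is unknown, but it can be easier to study by coupling. Its rate carries over to the corrected sampler.

\begin{proposition}\label{pr:adjust}
Suppose $\|\delta_xR^n-\pihat\|_{TV}\le M\rho^n$ for all $x$ and $n$, where $M\ge1$ and $\rho\in[0,1)$. If $\sup_x\alpha(x)\le\theta$ and $\pi R\le(1+\theta)\pi$ for some $\theta>0$, then
\[
\gamma(P)\ge1-\rho-3\theta\Lambda(M).
\]
\end{proposition}

Both conditions involving $\theta$ hold if $|\pi(y)R(y,x)-\pi(x)R(x,y)|\le\theta\,\pi(x)R(x,y)$. Suppose, for instance, that $M$ is exponential in the dimension $d$. Perturbation bounds in total variation such as \cite{Mit} then ask for $\theta$ of order $(1-\rho)/d$. Proposition \ref{pr:adjust} retains half of the gap $1-\rho$ for $\theta$ of order $(1-\rho)/\log d$.

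\section{Optimality: Metropolis--Hastings on Perturbed Densities}\label{sec:sharp}
The iterated logarithm is attained when one proposal is used with two different targets.

\begin{theorem}\label{th:sharp}
Fix $s\in(0,1/2]$. There are numbers $\epsilon_n$ and $a_n$ with
\[
\epsilon_n\sim\frac{\uppi s}{2\log n},\qquad \log\log a_n\sim\log n\qquad(n\to\infty)
\]
and, for all large $n$, a proposal $R$ and two positive targets $\pi,\pihat$ on a finite set, such that the two Metropolis--Hastings kernels $P,\Phat$ satisfy:
\begin{enumerate}
\item $\|P-\Phat\|_\pi\le\epsilon_n$ and $a_n^{-1}\pi\le\pihat\le a_n\pi$.
\item $\gamma(\Phat)\to s$, and $\|\delta_x\Phat^j-\pihat\|_{TV}\le a_n(1-\gamma(\Phat))^j$ for all $x$ and $j$.
\item $\gamma(P)\to0$ and $\|\pi-\pihat\|_{TV}\to2$.
\end{enumerate}
\end{theorem}

In these examples $\epsilon_n\to0$ and
\[
\gamma(\Phat)-\gamma(P)\sim\frac2\uppi\,\epsilon_n\log\log a_n .
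\]
Hence $2/\uppi$ cannot be replaced by a smaller number in Corollary \ref{cor:gap} or Theorem \ref{th:spectrum}, whatever the additive constant. The same follows for Theorem \ref{th:main}, Corollary \ref{cor:ergo} and Theorem \ref{th:bias} on taking $V=1$, $M=a_n$, $\eta=2$ and $G=\Omega$. Since $\KL(\pi\|\pihat)\le\log a_n$, Theorem \ref{th:KL} fails for every $c>\uppi/2$.

In the construction, $P$ is a symmetric walk on a long interval, and a jump of length $k\le n$ has probability of order $1/(k\log n)$ for most $k$. The perturbed target increases steeply, so $\Phat$ makes almost all of its jumps to the right. The matrix $\Phat$ is then nearly triangular, and its eigenvalues can be read from its diagonal. Yet $\Phat-P$ is essentially a discrete Hilbert transform divided by $\log n$, and so it has small norm.

\section{Conclusion}
In $L^2$ perturbation theory for a reversible sampler, fast convergence can be assumed of the numerical chain in place of the exact one. The cost is an iterated logarithm, whose optimal coefficient is $2/\uppi$ in both frameworks. We have not optimized the additive constants. Our extremal examples use jumps on many scales, and particular samplers with local moves may obey better bounds.

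\appendix
\section{Proof for the ergodicity framework}
We begin with an auxiliary lemma. It uses the extended maximum principle \cite[Section 3.6]{Ran} in the following form: on a domain contained in a half-plane, a subharmonic function that is bounded above, and has upper limit at most $0$ at every finite boundary point, is at most $0$.

\begin{lemma}\label{lem:strip}
Let $s,\epsilon>0$. Let $\Theta\ge0$ be a function on $\{\re z>\rho\}$ such that $\log\Theta$ is subharmonic or identically $-\infty$. Suppose that
\[
\Theta(z)\le s\quad\text{if }\re z\ge\rho+\epsilon,\qquad
\Theta(z)\le\frac{\epsilon}{|\im z|-\epsilon}\quad\text{if }|\im z|>\epsilon.
\]
Then, with $\rho_*=\rho+\epsilon\Lambda(s)$,
\[
\Theta(z)\le\frac{15\epsilon}{15\epsilon+2(\re z-\rho_*)}\quad\text{for }\re z\ge\rho_*.
\]
\end{lemma}

\begin{proof}
Write $\zeta=x+iy$, and put
\[
v(\zeta)=\log\Theta(\rho+\epsilon\zeta),\qquad \ell=\log(e+s)\ge1,\qquad x_1=\frac52+\frac2\uppi\log\ell=\Lambda(s)-\frac{15}2.
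\]
Then $v\le\ell$ for $x\ge1$, and $v\le-\log(|y|-1)$ for $|y|>1$. It suffices to show that $e^{v}\le15/(2(x-x_1))$ for $x>x_1$.

\smallskip\noindent\textbf{Step 1: $e^v\le13/2$ for $x\ge x_1$.}
Let $w=8\ell\,e^{-\uppi(\zeta-1)/2}$ and $r=\sqrt{64\ell^2-1}\ge\sqrt{63}\,\ell$. Consider
\[
\mathcal D=\{\zeta:\ |y|<2,\ \re w>-1,\ |w+1|<r\},
\]
which $w$ maps conformally onto a half-disc with the segment $(-1,0]$ removed. On the closure of $\mathcal D$ we have $|w|^2=|w+1|^2-2\re w-1\le64\ell^2$. Hence $x\ge1$ and $v\le\ell$ there.

Put $\xi=(w+1)/r$ and
\[
\omega=\frac4\uppi\re\arctan\xi=\frac2\uppi\arctan\frac{2\re\xi}{1-|\xi|^2},\qquad
\Psi=\log\Big(\frac\uppi2|w+2|\Big)+\ell\omega.
\]
Both terms of $\Psi$ are harmonic and nonnegative on $\mathcal D$, and $\omega\le\frac4\uppi\arctan|\xi|\le\frac4\uppi|\xi|$. We check that $v-\Psi$ has upper limit at most $0$ at each finite boundary point, using the upper semicontinuity of $v$.
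\begin{itemize}
\item If $|y|=2$, then $v\le0$.
\item If $|y|<2$ and $\re w=-1$, then $1=|w|\sin\big(\frac\uppi2(|y|-1)\big)$. Thus $|y|>1$ and $(|y|-1)^{-1}\le\frac\uppi2|w|=\frac\uppi2|w+2|$. So $v$ is at most the first term of $\Psi$.
\item Otherwise $|\xi|=1$ and $\re\xi>0$. At such a point $\omega\to1$, while $v\le\ell$.
\end{itemize}
Since $v-\Psi\le\ell$, the extended maximum principle gives $v\le\Psi$ on $\mathcal D$.

If $x\ge x_1$, then $|w|\le8e^{-3\uppi/4}<4/5$. If also $|y|<2$, then $\zeta\in\mathcal D$, and
\[
e^{v(\zeta)}\le\frac\uppi2\cdot\frac{14}5\cdot\exp\Big(\frac4\uppi\cdot\frac{9}{5\sqrt{63}}\Big)<\frac{13}2.
\]
For $|y|\ge2$ we have $e^v\le1$. This completes Step 1.

\smallskip\noindent\textbf{Step 2: decay.}
On the line $x=x_1$ we have $|y|e^v\le15/2$. This follows from Step 1 if $|y|\le15/13$, and from $e^v\le(|y|-1)^{-1}$ otherwise. For $t>0$, the function
\[
v(\zeta)+\log\Big|\frac{\zeta-x_1}{1+t(\zeta-x_1)}\Big|
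\]
is subharmonic and bounded above on $\{x>x_1\}$, and its upper limits on the boundary line are at most $\log(15/2)$. It is therefore at most $\log(15/2)$ throughout. Letting $t\to0$ gives $e^{v(\zeta)}\le15/(2|\zeta-x_1|)$, as required.
\end{proof}

From now on operators act on the complexification of $L^2(\pi)$, which does not change their norms. Let $E=P-\Phat$. Since $P$ is self-adjoint, $\|(z-P)^{-1}\|_\pi\le1/|\im z|$. A Neumann series shows that $\mathcal R(z)=(z-\Phat)^{-1}$ exists for $|\im z|>\epsilon$, with
\begin{equation}\label{eq:res}
\|\mathcal R(z)\|_\pi\le\frac1{|\im z|-\epsilon}.
\end{equation}
Also $\mathcal R(z)=\sum_{n\ge0}z^{-n-1}\Phat^n$ for $|z|>1+\epsilon$.

\begin{proof}[Proof of Theorem \ref{th:main}]
Fix $f$ with $|f|_*<\infty$. Fix a real $g\in L^2(\pi)$ that has $\pi g=0$ and vanishes outside some $G_m$. Such functions $g$ are dense among the real mean-zero elements of $L^2(\pi)$. By \eqref{eq:adm}, $|\langle g,u\rangle_\pi|\le C_m\|g\|_\pi|u|_*$ whenever $|u|_*<\infty$. For $k\ge0$, define
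\[
\phi_k(z)=\sum_{n_0,\dots,n_k\ge0}z^{-(n_0+\dots+n_k+k+1)}\big\langle g,\Phat^{n_0}E\,\Phat^{n_1}E\cdots E\,\Phat^{n_k}f\big\rangle_\pi,
\]
and set $A=1+\|g\|_\pi\big(C_m|f|_*/\eta+\|f\|_\pi/\epsilon\big)$, which does not depend on $k$. By \eqref{eq:hyp}, the series defines a holomorphic function on $\{|z|>\rho\}$, and
\begin{equation}\label{eq:in}
|\phi_k(z)|\le A\Big(\frac{M\eta}{|z|-\rho}\Big)^{k+1}.
\end{equation}
For $|z|>1+\epsilon$ we have
\begin{equation}\label{eq:id}
\phi_k(z)=\int g\cdot(\mathcal R(z)E)^k\mathcal R(z)f\,d\pi.
\end{equation}
Each point of the open set $\{|z|>\rho,\ |\im z|>\epsilon\}$ is joined to infinity by a ray inside that set. By the identity theorem, \eqref{eq:id} holds on the whole set. There \eqref{eq:res} gives
\begin{equation}\label{eq:out}
|\phi_k(z)|\le A\Big(\frac{\epsilon}{|\im z|-\epsilon}\Big)^{k+1}.
\end{equation}

By \eqref{eq:in} and \eqref{eq:out}, Lemma \ref{lem:strip} applies to $\Theta=(|\phi_k|/A)^{1/(k+1)}$ with $s=M\eta/\epsilon$. With $\rho_*=\rho+\epsilon\Lambda(M\eta/\epsilon)$, it yields
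\[
|\phi_k(z)|\le A\Big(\frac{15\epsilon}{15\epsilon+2(\re z-\rho_*)}\Big)^{k+1},\qquad \re z>\rho_*.
\]
Thus $\phi=\sum_k\phi_k$ converges locally uniformly and is holomorphic on $\{\re z>\rho_*\}$.

Let $\mu(B)=\langle g,1_B(P)f\rangle_\pi$ be the spectral measure of $P$ associated with $f$ and $g$. It is a finite signed measure on $[-1,1]$. For large $|z|$ we have $(z-P)^{-1}=\sum_k(\mathcal R(z)E)^k\mathcal R(z)$, so
\[
\phi(z)=\int\frac{\mu(d\lambda)}{z-\lambda}.
\]
By the identity theorem this holds for all nonreal $z$ with $\re z>\rho_*$. The Cauchy transform of $\mu$ therefore extends holomorphically across $(\rho_*,\infty)$. By the Stieltjes inversion formula, $\mu$ vanishes on that interval.

The same argument applies to the operators $-P$ and $-\Phat$, because we used only self-adjointness and norm bounds. So $\mu$ also vanishes on $(-\infty,-\rho_*)$. Let $\Pi$ be the spectral projection of $P$ for $\{|\lambda|>\rho_*\}$. We have shown that $\langle\Pi g,f\rangle_\pi=0$. By the density of the functions $f$ and $g$, the projection $\Pi$ annihilates every mean-zero function. Hence $\|Pg\|_\pi\le\rho_*\|g\|_\pi$ whenever $\pi g=0$, which is \eqref{eq:main}.
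\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ergo}]
In the first situation, take $|f|_*=\inf_c\sup_x|f(x)-c|/V(x)$. It is finite for all bounded $f$, and \eqref{eq:adm} holds with $G_m=\{V\le m\}$ and $C_m=m$. If $|f-c|\le tV$, the hypotheses applied to $f-c$ give $|\Phat^nf-\pihat f|\le tM\rho^nV$ and $|Ef|\le t\eta V$. This proves \eqref{eq:hyp}.

In the second situation, let $|f|_*$ be the Lipschitz constant of $f$. Bounded Lipschitz functions are dense in $L^2(\pi)$. Also \eqref{eq:adm} holds with $C_m=m$ when $G_m$ is the ball of radius $m$ about a fixed point. The hypotheses give $|\Phat^nf|_*\le M\rho^n|f|_*$ and $|Pf|_*\le D|f|_*$. Hence $|Ef|_*\le(D+M)|f|_*\le\eta|f|_*$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:forward}]
Since $E$ annihilates constants, $\|Ef\|_\pi\le\epsilon\sd_\pi f$. It follows that
\[
\sd_\pi(\Phat f)\le(1-\gamma_*+\epsilon)\sd_\pi f,\qquad |\pi\Phat f-\pi f|=|\pi Ef|\le\epsilon\sd_\pi f.
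\]
Apply the second bound to $\Phat^jf$ and sum over $j<n$. This gives $|\pi\Phat^nf-\pi f|\le\epsilon(\gamma_*-\epsilon)^{-1}\sd_\pi f$. The first claim follows because $|(\nu-\pi)\Phat^nf|\le\sqrt{D_{\chi^2}(\nu\|\pi)}\,\sd_\pi(\Phat^nf)$.

By duality we also have $D_{\chi^2}(\pi\Phat^n\|\pi)\le\epsilon^2/(\gamma_*-\epsilon)^2$. The second claim follows from the weak lower semicontinuity of $D_{\chi^2}$. In Corollary \ref{cor:ergo}, $\Phat^nf(x)-\Phat^nf(y)\to0$ for bounded Lipschitz $f$. Integrating against $\pi(dx)\pihat(dy)$ gives $\pi\Phat^n\to\pihat$ weakly.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:bias}]
Let $|f_0|\le1$ and $f=(f_0-\pihat f_0)/2$, so that $|f|\le1$ and $\pihat f=0$. By \eqref{eq:local},
\[
F(z)=\sum_{n\ge0}z^{-n-1}1_G\Phat^nf
\]
is an $L^2(\pi)$-valued holomorphic function on $\{|z|>\rho\}$, with $\|F(z)\|_\pi\le M/(|z|-\rho)$. As in the proof of Theorem \ref{th:main}, $F(z)=1_G\mathcal R(z)f$ if also $|\im z|>\epsilon$, and then $\|F(z)\|_\pi\le(|\im z|-\epsilon)^{-1}$. The logarithm of the norm of a holomorphic function is subharmonic. So Lemma \ref{lem:strip} applies to $\Theta=\epsilon\|F\|_\pi$ with $s=M$, and gives $\|F(1+\epsilon)\|_\pi\le15/(2\gamma_*)$.

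Let $u=\sum_{n\ge0}(1+\epsilon)^{-n-1}\Phat^nf$. Then $|u|\le1/\epsilon$ and $1_Gu=F(1+\epsilon)$, whence
\[
\|u\|_\pi\le\frac{15}{2\gamma_*}+\frac{\sqrt{\pi(G^c)}}{\epsilon}.
\]
Since $f=(1+\epsilon)u-\Phat u$ and $\pi u=\pi Pu$, we have $\pi f=\epsilon\,\pi u+\pi Eu$. Therefore
\[
|\pi f_0-\pihat f_0|=2|\pi f|\le4\epsilon\|u\|_\pi\le\frac{30\epsilon}{\gamma_*}+4\sqrt{\pi(G^c)}.\qedhere
\]
\end{proof}

\section{Proof for the spectral gap framework}
\begin{proof}[Proof of Corollary \ref{cor:gap}]
The seminorm $|f|_*=\sd_{\pihat}f$ is admissible, with $G_m=\{d\pi/d\pihat\le m\}$ and $C_m=\sqrt m$. The first condition in \eqref{eq:hyp} holds with $M=1$ and $\rho=1-\gamma(\Phat)$. The second holds because $\sd_{\pihat}(Ef)\le\|E(f-\pihat f)\|_{\pihat}\le\eta\sd_{\pihat}f$. Under the density ratio bound,
\[
\|Ef\|_{\pihat}\le\sqrt a\,\|Ef\|_\pi\le\sqrt a\,\epsilon\|f\|_\pi\le a\epsilon\|f\|_{\pihat},
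\]
so we may take $\eta=a\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:KL}]
The hypothesis makes $\KL(\pi\|\pihat)$ finite, so $\pi\ll\pihat$. Put
\[
t=\gamma(\Phat)/\epsilon,\qquad c'=\tfrac12(c+\uppi/2),\qquad a=\exp(e^{c't}),\qquad G=\{d\pi/d\pihat\le a\}.
\]
Then \eqref{eq:local} holds with $M=\sqrt a$ and $\rho=1-\gamma(\Phat)$. Since $a\ge e$, we have $e+\sqrt a\le a^2$, and hence $\Lambda(M)\le11+2c't/\uppi$. The quantity $\gamma_*$ of Theorem \ref{th:bias} thus satisfies
\[
\gamma_*/\epsilon\ge bt-11,\qquad b:=1-2c'/\uppi>0.
\]
Because $x\log x\ge-1$, the positive part of $\log(d\pi/d\pihat)$ has $\pi$-integral at most $1+\KL(\pi\|\pihat)\le e^{ct}$. Markov's inequality gives $\pi(G^c)\le e^{-(c'-c)t}$. For $t\ge22/b$, Theorem \ref{th:bias} now yields
\[
\|\pi-\pihat\|_{TV}\le\frac{60}{bt}+4e^{-(c'-c)t/2}\le\Big(\frac{60}b+\frac8{c'-c}\Big)\frac1t.
\]
For $t<22/b$ the last expression exceeds $2$, so the bound holds trivially.
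\end{proof}

\begin{proof}[Proof of Theorem \ref{th:spectrum}]
The case $a=1$ is immediate, so let $a>1$. Multiplication by $h^{1/2}$ is a unitary map from $L^2(\pihat)$ to $L^2(\pi)$. This gives the unitary equivalence and shows that $S$ is self-adjoint.

On the Banach space of bounded operators on $L^2(\pi)$, define $\Delta X=(\log h)X-X(\log h)$. Then $\|\Delta\|\le L:=2\log a$ and $e^{z\Delta}X=h^zXh^{-z}$. For real $t$ the map $e^{it\Delta}$ is an isometry. Hence $\Delta$ has real spectrum, and $\sin(t\Delta)$ and $\cos(t\Delta)$ have norm at most $1$. Since $\sin(t\Delta)=\Delta\int_0^t\cos(t'\Delta)\,dt'$, we obtain
\[
\|\sin(t\Delta)\|\le\min\{1,tL\},\qquad t\ge0.
\]
With adjoints taken in $L^2(\pi)$, we have $\Phat=e^{-\Delta/2}S$ and $\Phat^*=e^{\Delta/2}S$. Both are within $\epsilon$ of $P=P^*$. Therefore
\[
\|\sinh(\Delta/2)S\|_\pi\le\epsilon,\qquad\|\cosh(\Delta/2)S-P\|_\pi\le\epsilon.
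\]
We use the classical formulas
\[
\cosh\frac\lambda2-1=\tanh\frac\lambda4\,\sinh\frac\lambda2,\qquad
\tanh\frac\lambda4=4\int_0^\infty\frac{\sin t\lambda}{\sinh2\uppi t}\,dt.
\]
The integral converges locally uniformly for $|\im\lambda|<2\uppi$. By the holomorphic functional calculus, both formulas hold with $\Delta$ in place of $\lambda$. Consequently
\[
\|\cosh(\Delta/2)S-S\|_\pi\le4\epsilon\int_0^\infty\frac{\min\{1,tL\}}{\sinh2\uppi t}\,dt
\le\frac{2\epsilon}\uppi\Big(1+\log\coth\frac\uppi L\Big),
\]
where we split the integral at $1/L$ and used $\sinh x\ge x$ on the first part. Since $\coth(\uppi/L)\le1+L/\uppi\le1+\log a$, we conclude that $\|S-P\|_\pi\le\epsilon_a$.

The claims about spectra and eigenvalues are Weyl's inequalities for the self-adjoint operators $S$ and $P$. Finally, $1-\gamma(P)$ and $1-\gamma(\Phat)$ are the distances from $P$ and from $S$ to the operators of rank at most one. They therefore differ by at most $\epsilon_a$.
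\end{proof}

\section{Verification for the Metropolis correction}
\begin{proof}[Proof of Proposition \ref{pr:adjust}]
Let $K(x,y)=R(x,y)-\beta(x,y)\ge0$, so that $(R-P)f=Kf-\alpha f$. We have $\int K(x,y)\,dy=\alpha(x)\le\theta$. By the symmetry of $\pi(x)\beta(x,y)$,
\[
\int\pi(x)K(x,y)\,dx=(\pi R)(y)-\pi(y)(1-\alpha(y))\le2\theta\pi(y).
\]
The Cauchy--Schwarz inequality gives $(Kf)^2\le\theta K(f^2)$, and so $\|Kf\|_\pi^2\le2\theta^2\|f\|_\pi^2$. Hence $\|P-R\|_\pi\le(1+\sqrt2)\theta\le3\theta$. Also $\|\delta_xP-\delta_xR\|_{TV}\le2\theta$. Now apply Corollary \ref{cor:ergo} with $\Phat=R$, $V=1$ and $\epsilon=\eta=3\theta$.
\end{proof}

\section{Verification for the extremal example}
\begin{proof}[Proof of Theorem \ref{th:sharp}]
Throughout, $n$ is large and implied constants are absolute.

\smallskip\noindent\textbf{Construction.}
Let $q=\lceil\log n\rceil^3$ and $N=nq^3$. The state space is $\{0,1,\dots,N+1\}$. Write $B=\{1,\dots,N\}$ and $o=N+1$. Define masses and targets by
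\[
m(0)=nq,\qquad m(x)=1\ \ (x\in B),\qquad m(o)=nq^2,\qquad \pi(x)\propto m(x),\qquad\pihat(x)\propto q^xm(x).
\]
Let
\[
H=\sum_{k=1}^n\Big(\frac1k-\frac1{n+1}\Big)=\log n+O(1),\qquad b_k=\frac1H\Big(\frac1k-\frac1{n+1}\Big)\quad(1\le k\le n),
\]
and let $b_k=0$ for other $k$. For $x\in B$, put $l(x)=\sum_{k\ge x}b_k$ and $r(x)=\sum_{k\ge N+1-x}b_k$. Each of $l$ and $r$ is at most $1$ and is nonzero at only $n$ points. Moreover,
\begin{equation}\label{eq:sums}
l(x)+\sum_{y\in B,\,y<x}b_{x-y}=1=r(x)+\sum_{y\in B,\,y>x}b_{y-x}.
\end{equation}
Define a symmetric matrix $c$ with zero diagonal by
\[
c(x,y)=\tfrac12b_{|x-y|},\qquad c(0,x)=\tfrac12l(x),\qquad c(x,o)=\tfrac12r(x),\qquad c(0,o)=nq\qquad(x,y\in B).
\]
Put $J(x,y)=c(x,y)/m(x)$. By \eqref{eq:sums}, the row sums of $J$ equal $1$ on $B$. They are $1+O(1/q)$ at $0$ and $O(1/q)$ at $o$. As $J$ is nonnegative and self-adjoint on $L^2(\pi)$, its norm is at most its largest row sum, so $\|J\|_\pi\le2$.

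Let $U$ be the strictly upper triangular matrix with
\[
U(0,y)=J(0,y),\qquad U(x,y)=2J(x,y)\quad(x\in B,\ y>x).
\]
By \eqref{eq:sums}, $U$ has the same row sums as $J$, except that its row at $o$ is zero. The proposal is
\[
R(x,y)=sU(x,y)\quad(y>x),\qquad R(x,y)=sJ(x,y)\quad(y<x).
\]
These entries add up to at most $3s/2<1$ in each row. The remaining mass is placed on the diagonal.

\smallskip\noindent\textbf{The two kernels.}
For $x<y$ we have $m(y)R(y,x)=sc(x,y)$, and $m(x)R(x,y)$ is either $sc(x,y)$ or $2sc(x,y)$. For the target $\pi$, the minimum in \eqref{eq:MH} is thus attained by the downward move, and $P=sJ$ off the diagonal. For the target $\pihat$ it is attained by the upward move, because $q^{y-x}\ge2$. So $\Phat=s(U+L)$ off the diagonal, where $L$ is strictly lower triangular and
\begin{equation}\label{eq:L}
0\le L(y,x)=q^{x-y}\,\frac{m(x)U(x,y)}{m(y)}\le\frac2qJ(y,x),\qquad x<y.
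\end{equation}
For a matrix $T$ with zero diagonal, let $T^\circ=T-\operatorname{diag}(T1)$. Then
\[
P=I+sJ^\circ,\qquad\Phat=I+s(U^\circ+L^\circ).
\]

\smallskip\noindent\textbf{For Claim 1,}
\eqref{eq:L} gives $\|L^\circ\|_\pi=O(1/q)$. Write $U^\circ-J^\circ$ in the orthonormal basis of normalized indicators of $L^2(\pi)$. Its diagonal vanishes except for an entry $O(1/q)$ at $o$. Since $|U-J|\le J$ entrywise, its off-diagonal entries are at most $c(x,y)/\sqrt{m(x)m(y)}$ in absolute value. The squares of the entries outside $B\times B$ therefore add up to at most
\[
2\Big(\frac{n}{4nq}+\frac n{4nq^2}+\frac{n^2q^2}{n^2q^3}\Big)+O(q^{-2})=O(1/q).
\]
The block on $B\times B$ is the Toeplitz matrix with entries $\frac12\operatorname{sgn}(y-x)\,b_{|y-x|}$. Its norm is at most the maximum modulus of its symbol,
\[
i\sum_{k=1}^nb_k\sin kt=\frac iH\sum_{k=1}^n\Big(1-\frac k{n+1}\Big)\frac{\sin kt}k.
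\]
The last sum is a Fej\'er mean of the function $(\uppi-t)/2$ on $(0,2\uppi)$, so its modulus is at most $\uppi/2$. Altogether, for an absolute constant $C$,
\[
\|P-\Phat\|_\pi\le\epsilon_n:=s\Big(\frac\uppi{2H}+Cq^{-1/2}\Big)\sim\frac{\uppi s}{2\log n}.
\]
The ratio $\pihat/\pi$ is proportional to $q^x$ and has $\pi$-mean one. It therefore lies in $[1/a_n,a_n]$ with $a_n=q^{N+1}$, and $\log\log a_n=\log n+O(\log\log n)$.

\smallskip\noindent\textbf{For Claim 2,}
write $U^\circ+L^\circ$ in the corresponding orthonormal basis of $L^2(\pihat)$, where it is symmetric. By \eqref{eq:L}, its entry at $x<y$ is
\[
\sqrt{U(x,y)L(y,x)}\le2q^{-1/2}\sqrt{J(x,y)J(y,x)}.
\]
Its off-diagonal part thus has norm at most $2q^{-1/2}\|J\|_\pi\le4q^{-1/2}$. Its diagonal entries are $O(1/q)$ at $o$ and $-1+O(1/q)$ elsewhere. By Weyl's inequality, all eigenvalues of $\Phat$ other than the largest are $1-s+O(sq^{-1/2})$. Hence $\gamma(\Phat)\to s$.

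The total mass $Z=\sum_xm(x)$ lies in $[N,3N]$. So $\pihat(x)\ge1/(3Na_n)\ge a_n^{-2}$. For $|f|\le1$,
\[
|\Phat^jf(x)-\pihat f|\le\pihat(x)^{-1/2}\sd_{\pihat}(\Phat^jf)\le a_n(1-\gamma(\Phat))^j.
\]

\smallskip\noindent\textbf{For Claim 3,}
test $P$ on the indicator of $B$. We have
\[
\langle1_B,(I-P)1_B\rangle_\pi=\frac s{2Z}\sum_{x\in B}\big(l(x)+r(x)\big)\le\frac{sn}Z,\qquad
(\sd_\pi1_B)^2\ge\frac{Nnq^2}{Z^2}.
\]
Thus $\gamma(P)\le3s/q^2\to0$. Finally, $\pi(o)\le1/q$. On the other hand $\pihat(x)\le q^{x-N-1}\pihat(o)$ for all $x$, which gives $\pihat(o)\ge1-1/q$. Hence $\|\pi-\pihat\|_{TV}\ge2-4/q\to2$.
\end{proof}

\end{document}
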